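# A short convergence proof for the Chen–Tseng non-interior continuation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tseng analyzed a non-interior continuation method for semidefinite complementarity problems, based on the Chen–Mangasarian (CM) and smoothed Fischer–Burmeister (FB) functions. They proved global convergence for monotone problems under any of three boundedness conditions. For the Chen–Harker–Kanzow–Smale and FB functions, and mappings with Lipschitz Jacobian, they also proved a linear rate under strong monotonicity and, for suitable parameters, a local superlinear rate under strict complementarity and nondegeneracy. We give a short, self-contained proof of these results. The main observation is that, for every CM or FB function $\phi_\mu$, the derivative of $x+y-\phi_\mu(x,y)$ has norm less than one.

**Key words.** semidefinite complementarity problem – smoothing function – non-interior continuation – nonexpansive mapping – convergence rate

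## 1. Introduction

Non-interior continuation methods solve a complementarity problem by applying Newton's method to increasingly accurate smooth approximations of it. For the nonnegative orthant they go back to Smale [17], B. Chen and Harker [6], Kanzow [13], and C. Chen and Mangasarian [7], and linear rates were obtained in [5, 20]. X. Chen and Tseng [9] carried the theory over to the semidefinite cone. Most of their analysis consists of matrix estimates, made separately for each type of smoothing function. In this paper we derive their convergence theorem from a few inequalities that both types share.

We keep the notation of [9]. Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices with a fixed block-diagonal structure. For matrices $x,y$, symmetric or not, put $\langle x,y\rangle:=\mathrm{tr}[x^Ty]$, $\|x\|^2:=\langle x,x\rangle$ and $\|(x,y)\|^2:=\|x\|^2+\|y\|^2$. Given a continuously differentiable $F:\mathcal S\to\mathcal S$, the semidefinite complementarity problem asks for $(x,y)\in\mathcal S\times\mathcal S$ with

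$$x\succeq0,\quad y\succeq0,\quad\langle x,y\rangle=0,\quad y=F(x).\tag{1}$$

Its solution set $\mathcal Z$ is assumed nonempty. The method replaces (1) by the equation $H_\mu(x,y)=0$, where $\mu>0$ and

$$H_\mu(x,y):=(\phi_\mu(x,y),\,F(x)-y).\tag{2}$$

There are two choices of $\phi_\mu$. Let $g:\Re\to\Re$ be convex and continuously differentiable, with $0<g'<1$, $\lim_{\tau\to-\infty}g(\tau)=0$ and $\lim_{\tau\to\infty}(g(\tau)-\tau)=0$. The associated *CM function* is

$$\phi_\mu(x,y):=x-\mu g((x-y)/\mu),\tag{3}$$

where $g$ acts on a symmetric matrix through its eigenvalues. Taking $g(\tau)=(\tau+(\tau^2+4)^{1/2})/2$ gives the *Chen–Harker–Kanzow–Smale (CHKS) function*

$$\phi_\mu(x,y)=\tfrac12\big(x+y-((x-y)^2+4\mu^2I)^{1/2}\big).\tag{4}$$

The other choice is the *FB function*

$$\phi_\mu(x,y):=x+y-(x^2+y^2+2\mu^2I)^{1/2}.\tag{5}$$

Throughout we write $z=(x,y)$ for points and $w=(u,v)$ for directions. Both choices satisfy

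$$\phi_\mu(z)=\mu\phi_1(z/\mu).\tag{6}$$

The method takes damped Newton steps and reduces $\mu$ from an initial value $\mu_0$, while staying in

$$\mathcal N_\beta:=\{(z,\mu):\ \mu>0,\ \|H_\mu(z)\|\le\beta\mu\}\tag{7}$$

for a fixed $\beta>0$. Its convergence theorem [9, Prop. 1, Cor. 3 and the ensuing remark, Prop. 2] has three parts.

1. Let $F$ be monotone and satisfy one of the conditions A1–A3 of Sec. 5: an error bound, an $R_0$ condition, or strict feasibility with $\beta\mu_0$ small. Then the iterates are bounded and their cluster points solve (1).
2. If moreover $F$ is strongly monotone, $\nabla F$ is Lipschitz continuous, and $\phi_\mu$ is the CHKS or FB function, then $\mu$ decreases linearly.
3. For these two functions, and suitable parameters, $\mu$ decreases superlinearly near a strictly complementary, nondegenerate solution around which $\nabla F$ is Lipschitz continuous.

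Later work developed the calculus of the matrix functions involved [8, 18], proposed other smoothing methods [14, 19], and extended this method to some nonmonotone problems over symmetric cones [10]. Recently, polynomial complexity was obtained for a different smoothing method for symmetric cone programs [11]. These papers have other aims, and we know of no shorter proof of the full theorem than that of [9].

Our proof works with

$$\chi_\mu(x,y):=x+y-\phi_\mu(x,y),$$

which is a smoothed maximum in case (3) and a smoothed Euclidean norm in case (5). We show that $\|\nabla\chi_\mu(z)w\|<\|w\|$ for $w\neq0$. Squaring and expanding gives

$$\langle u,v\rangle<\langle u+v,\nabla\phi_\mu(z)w\rangle\qquad\forall w\ne0.\tag{8}$$

Monotonicity of $F$ bounds $\langle u,v\rangle$ from below, and comparing the two bounds controls $\nabla H_\mu(z)^{-1}$ in a few lines. This replaces the two long arguments of [9, Lemmas 6, 7]. An inequality of the same form for $\langle x,y\rangle$ replaces the case analysis of [9, Lemma 8]. We need no eigenvector perturbation theory, no Daleckii–Krein formula, and no global Lipschitz estimate for $\nabla\phi_1$.

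Secs. 2 and 3 establish the properties of $\phi_\mu$. Secs. 4 and 5 deduce the existence of Newton directions and the boundedness of the iterates. Sec. 6 recalls the method. The theorem is stated precisely and proved in Secs. 7 and 8; see Prop. 1, Cor. 1 and Prop. 2. No result of [9] is assumed.

We denote by $\min[a]$ the least eigenvalue of $a\in\mathcal S$, and by $|||\cdot|||$ the operator norm of a linear mapping. The projection $[a]_+$ of $a$ onto the semidefinite cone is nonexpansive and replaces the negative eigenvalues of $a$ by zero. Hence $a=[a]_+-[-a]_+$ and $\langle[a]_+,[-a]_+\rangle=0$. For $a,b\succeq0$ we have $\langle a,b\rangle\ge\min[a]\,\mathrm{tr}[b]\ge\min[a]\,\|b\|$. Finally, $a\succeq b\succeq0$ implies $a^{1/2}\succeq b^{1/2}$ [3, Prop. V.1.8].

## 2. Growth properties of $\phi_\mu$

Put $\varrho:=g(0)$ for a CM function and $\varrho:=\sqrt2$ for the FB function. Part (a) below is as in [9]. The shift by $r$ in (b) is a familiar device [9, 12]. Part (c) is a smoothed form of one half of a comparison due to Bi, Pan and Chen [4].

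**Lemma 1.** *Let $\phi_\mu$ be a CM or FB function. For $z\in\mathcal S\times\mathcal S$ and $\mu>0$, put $r:=\phi_\mu(z)$.*

(a) *The limit $\phi_0(z):=\lim_{\nu\downarrow0}\phi_\nu(z)$ exists, and*
$$\|\phi_\mu(z)-\phi_\nu(z)\|\le\sqrt n\varrho(\mu-\nu)\qquad\forall\nu\in[0,\mu].\tag{9}$$

(b) *We have $x\succeq r$ and $y\succeq r$. For each $\epsilon>0$ there is a constant $C_\epsilon$, independent of $(z,\mu)$, such that*
$$\langle x,y\rangle\le\langle x+y,r\rangle+\epsilon\mu\|z\|+C_\epsilon\mu^2.\tag{10}$$

(c) $\|x-[x-y]_+\|\le2\|r\|+\sqrt n\varrho\mu$.

*Proof.* Consider (3). Since $g(\tau)$ increases from $0$ and $g(\tau)-\tau$ decreases to $0$, we have $g(\tau)>\max\{0,\tau\}$. Let $\lambda_i$ be the eigenvalues of $x-y$ and put $\tau_i:=\lambda_i/\mu$. In an orthonormal eigenbasis of $x-y$,

$$x-r=\mathrm{diag}[\mu g(\tau_i)]\succ0,\qquad y-r=\mathrm{diag}[\mu(g(\tau_i)-\tau_i)]\succ0 .$$

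The entry $\mu g(\lambda_i/\mu)$ tends to $\max\{0,\lambda_i\}$ as $\mu\downarrow0$. Its derivative in $\mu$ is $g(\tau_i)-\tau_ig'(\tau_i)$, which is positive and, by convexity, at most $g(0)$. This proves (a) with $\phi_0(z)=x-[x-y]_+$, and (c) follows by taking $\nu=0$.

The continuous function $g(\tau)(g(\tau)-\tau)$ is $o(|\tau|)$ as $\tau\to\pm\infty$, because one factor tends to $0$ and the other is $|\tau|+o(1)$. It is therefore at most $\epsilon|\tau|/\sqrt{2n}+C_\epsilon/n$ for some $C_\epsilon$. Since $\sum_i|\lambda_i|\le\sqrt{2n}\|z\|$,

$$\langle x-r,y-r\rangle=\mu^2\sum_ig(\tau_i)(g(\tau_i)-\tau_i)\le\epsilon\mu\|z\|+C_\epsilon\mu^2.$$

Expanding the left side gives (10).

Now consider (5), and put $c:=(x^2+y^2+2\mu^2I)^{1/2}=x+y-r$. In an orthonormal eigenbasis of $x^2+y^2$, with eigenvalues $\lambda_i\ge0$, the matrix $c$ is diagonal with entries $(\lambda_i+2\mu^2)^{1/2}$. These are $\sqrt2$-Lipschitz in $\mu$, which proves (a). We have $c\succeq(x^2)^{1/2}\succeq x$ and likewise $c\succeq y$, that is, $y\succeq r$ and $x\succeq r$. Taking traces in $(x+y-r)^2=x^2+y^2+2\mu^2I$ gives

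$$\langle x,y\rangle=\langle x+y,r\rangle-\tfrac12\|r\|^2+n\mu^2,$$

which proves (b). For (c), put

$$m:=(x-r)-[x-y]_+=(y-r)-[y-x]_+ .$$

The four terms are positive semidefinite and the two projections are orthogonal. Taking the inner product of the two expressions therefore gives $\|m\|^2\le\langle x-r,y-r\rangle=\frac12\|r\|^2+n\mu^2$. Since $x-[x-y]_+=r+m$, (c) follows. □

Passing to the limit in (b) shows that

$$\phi_\mu(z)\to0,\ \ (z,\mu)\to(\bar x,\bar y,0)\quad\Longrightarrow\quad\bar x\succeq0,\ \ \bar y\succeq0,\ \ \langle\bar x,\bar y\rangle=0.\tag{11}$$

## 3. Differential properties of $\chi_\mu$

For $c\in\mathcal S$, let $L_c[h]:=ch+hc$, a self-adjoint mapping on $\mathcal S$. If $c\succ0$, diagonalizing $c$ shows that $L_c$ is invertible, with $|||L_c^{-1}|||\le1/(2\min[c])$. As $L_c$ is the derivative of $c\mapsto c^2$, the inverse function theorem shows that the square root is infinitely differentiable on the positive definite matrices. For the FB function, $\chi_\mu$ is thus smooth, and

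$$\nabla\chi_\mu(z)w=L_c^{-1}\big[L_x[u]+L_y[v]\big],\qquad c:=\chi_\mu(z).\tag{12}$$

The next lemma is the core of the paper. Its ingredients are classical, and we prove them directly. For (13), (14) and the use of polynomial approximation, see [3, Chs. V, VII]. Inequality (15) also follows from Lieb's concavity theorem [1, 16]. Related Frobenius-norm inequalities for matrix moduli appear in [2, 21].

**Lemma 2.** *Let $\phi_\mu$ be a CM or FB function and let $\mu>0$. Then $\chi_\mu$ is continuously differentiable and $|||\nabla\chi_\mu(z)|||<1$ for every $z$. In particular, (8) holds.*

*Proof.* By (6) we may take $\mu=1$.

Consider (3), for which $\chi_1(z)=y+g(x-y)$. Fix $R>0$, and let $a,b$ lie in the ball $U:=\{a\in\mathcal S:\|a\|<R\}$. Take orthonormal eigenbases with $ap_i=\lambda_ip_i$ and $bq_j=\lambda_j'q_j$. For any $f:\Re\to\Re$,

$$p_i^T(f(b)-f(a))q_j=(f(\lambda_j')-f(\lambda_i))\,p_i^Tq_j=f_{ij}\,p_i^T(b-a)q_j,\tag{13}$$

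where $f_{ij}:=(f(\lambda'_j)-f(\lambda_i))/(\lambda'_j-\lambda_i)$. If $\lambda_j'=\lambda_i$, all sides vanish and $f_{ij}$ may be chosen freely. Summing squares over $i,j$ gives

$$\|f(b)-f(a)\|\le\ell\|b-a\|\quad\text{whenever $f$ is $\ell$-Lipschitz on }[-R,R].\tag{14}$$

By the Weierstrass theorem, there are polynomials $f_k$ with $f_k\to g$ and $f_k'\to g'$ uniformly on $[-R,R]$. Applying (14) to $f_k-f_l$ shows that the derivatives of the smooth mappings $a\mapsto f_k(a)$ are uniformly Cauchy on $U$. Hence their limit $a\mapsto g(a)$ is continuously differentiable on $U$. As $R$ is arbitrary, $\chi_1$ is continuously differentiable.

Next apply (13) with $f=g$, $a=x-y$ and $b=a+u-v$, where $R>\|a\|$ and $w$ is small. We get

$$p_i^T(\chi_1(z+w)-\chi_1(z))q_j=g_{ij}\,p_i^Tuq_j+(1-g_{ij})\,p_i^Tvq_j .$$

By the mean value theorem, each $g_{ij}$ can be taken to be a value of $g'$ on $[-R,R]$. The Cauchy–Schwarz inequality then gives

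$$\|\chi_1(z+w)-\chi_1(z)\|^2\le\max_{|\tau|\le R}\big(g'(\tau)^2+(1-g'(\tau))^2\big)\,\|w\|^2.$$

The maximum is less than $1$ because $0<g'<1$. This settles the CM case.

Now consider (5), with $c:=\chi_1(z)$, so that $c^2=x^2+y^2+2I$. We claim that

$$\langle h,xhx+yhy\rangle\le\langle h,chc\rangle\qquad\forall h\in\mathcal S.\tag{15}$$

The right side equals $\|c^{1/2}hc^{1/2}\|^2$, which is positive for $h\ne0$. Let $\lambda$ be the maximum ratio of the left side to the right side, attained at $h\neq0$. Stationarity gives $xhx+yhy=\lambda chc$. Take the inner product of this equation with $k:=c^{-1}hc$. Since $ck=hc$ and $x^2+y^2\preceq c^2$,

$$\lambda\|hc\|^2=\langle xk,hx\rangle+\langle yk,hy\rangle\le\|(xk,yk)\|\,\|(hx,hy)\|\le\|ck\|\,\|hc\|=\|hc\|^2.$$

Thus $\lambda\le1$, proving (15).

For $a,h\in\mathcal S$ we have $\|L_a[h]\|^2=2\,\mathrm{tr}[a^2h^2]+2\langle h,aha\rangle$. So (15) yields

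$$\|L_x[h]\|^2+\|L_y[h]\|^2\le\|L_c[h]\|^2-4\|h\|^2\qquad\forall h\in\mathcal S.$$

By (12), the adjoint of $\nabla\chi_1(z)$ sends $L_c[h]$ to $(L_x[h],L_y[h])$. It therefore strictly shortens every nonzero vector of $\mathcal S$, and its norm is less than $1$. □

Lemma 2 also gives the second-order estimate needed for the linear rate.

**Lemma 3.** *For the CHKS and FB functions and all $z,w$,*
$$\|\phi_1(z+w)-\phi_1(z)-\nabla\phi_1(z)w\|\le\|w\|^2.$$

*Proof.* In this proof, $\chi_\mu$ refers to the FB function and $\mu\ge1$. Put $c:=\chi_\mu(z)\succeq I$ and $d:=\chi_\mu(z+w)-c$. By Lemma 2, $\|d\|\le\|w\|$. Computing $(c+d)^2-c^2$ in two ways gives $L_c[d]+d^2=L_x[u]+L_y[v]+u^2+v^2$. Hence, by (12),

$$\|d-\nabla\chi_\mu(z)w\|=\|L_c^{-1}[u^2+v^2-d^2]\|\le\tfrac12(\|w\|^2+\|d\|^2)\le\|w\|^2.$$

Taking $\mu=1$ proves the FB case. The CHKS function is $\phi_1(z)=\frac12(x+y-\chi_{\sqrt2}(x-y,0))$, so its remainder is at most $\frac12\|u-v\|^2\le\|w\|^2$. □

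## 4. Inverse of the Jacobian of $H_\mu$

The next proof uses only (8). The resulting bound depends neither on $n$ nor on the choice of $\phi_\mu$.

**Lemma 4.** *Let $\phi_\mu$ be a CM or FB function. If $F$ is monotone, then $\nabla H_\mu(z)$ is invertible for all $z$ and all $\mu>0$. If $F$ is strongly monotone with modulus $\rho>0$, then*
$$|||\nabla H_\mu(z)^{-1}|||\le\max\big\{2,\ 8(1+|||\nabla F(x)|||)^2/\rho\big\}.$$

*Proof.* The hypothesis is that $\langle F(a)-F(b),a-b\rangle\ge\rho\|a-b\|^2$ for all $a,b\in\mathcal S$, with $\rho=0$ in the monotone case. So $M:=\nabla F(x)$ satisfies $\langle u,Mu\rangle\ge\rho\|u\|^2$.

Let $\|w\|=1$, $(r,s):=\nabla H_\mu(z)w$ and $\xi:=\|(r,s)\|$. Then $r=\nabla\phi_\mu(z)w$ and $Mu=v+s$. By (8),

$$\rho\|u\|^2\le\langle u,v\rangle+\langle u,s\rangle<\langle u+v,r\rangle+\langle u,s\rangle\le2\xi .$$

Thus $\xi>0$, which proves invertibility. If $\rho>0$, then also

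$$1\le\|u\|+\|Mu-s\|\le(1+|||M|||)\sqrt{2\xi/\rho}+\xi .$$

One of the last two terms is at least $1/2$, which gives the stated bound on $1/\xi$. □

## 5. Boundedness of $\mathcal N_\beta$

Fix $\beta,\mu_0>0$. The following are the conditions of [9, Cor. 3], except that A3 is slightly weaker, with $\sqrt2$ in place of $2$.

**A1.** $\mathcal Z$ is bounded and, for some $\eta,\gamma>0$,
$$\min_{(\bar x,\bar y)\in\mathcal Z}\|x-\bar x\|\le\eta\|x-[x-F(x)]_+\|^\gamma\qquad\forall x\in\mathcal S.$$

**A2.** $F$ is Lipschitz continuous, and $\liminf_k\langle x^k,F(x^k)\rangle/\|x^k\|^2>0$ whenever $\|x^k\|\to\infty$ and both $x^k/\|x^k\|$ and $F(x^k)/\|x^k\|$ converge to positive semidefinite limits.

**A3.** $F$ is monotone, and some $\tilde x\in\mathcal S$ has $\min[\tilde x]>\beta\mu_0$ and $\min[F(\tilde x)]>\sqrt2\beta\mu_0$.

Limiting directions are used in [9] for A2. With (10), the same argument also covers A3.

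**Lemma 5.** *Let $\phi_\mu$ be a CM or FB function. Under any one of A1–A3, the set $\{(z,\mu)\in\mathcal N_\beta:\mu\le\mu_0\}$ is bounded.*

*Proof.* On this set, $r:=\phi_\mu(z)$ and $s:=F(x)-y$ satisfy $\|(r,s)\|\le\beta\mu_0$. By Lemma 1(c),

$$\|x-[x-F(x)]_+\|\le2\|r\|+\sqrt n\varrho\mu_0+\|s\|.$$

Under A1 this bounds $x$, and hence $y=F(x)-s$.

For the other two cases, suppose that $\|z\|\to\infty$ and $z/\|z\|\to(a,b)\ne0$ along a sequence in the set. Then $F(x)/\|z\|\to b$. By Lemma 1(b), $a,b\succeq0$ and

$$\langle x,F(x)\rangle\le\langle x,r+s\rangle+\langle y,r\rangle+\epsilon\mu_0\|z\|+C_\epsilon\mu_0^2.$$

Since $\epsilon>0$ is arbitrary,

$$\limsup\ \langle x,F(x)\rangle/\|z\|\le\beta\mu_0(\sqrt2\|a\|+\|b\|).\tag{16}$$

Under A2, Lipschitz continuity gives $\|z\|=O(\|x\|)$, so $a\ne0$. Then $(x,F(x))/\|x\|\to(a,b)/\|a\|$, while (16) gives $\limsup\langle x,F(x)\rangle/\|x\|^2\le0$. This contradicts A2.

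Under A3, monotonicity gives $\langle x,F(x)\rangle\ge\langle x,F(\tilde x)\rangle+\langle\tilde x,F(x)\rangle-\langle\tilde x,F(\tilde x)\rangle$. So the left side of (16) is at least

$$\langle a,F(\tilde x)\rangle+\langle\tilde x,b\rangle\ge\min[F(\tilde x)]\,\|a\|+\min[\tilde x]\,\|b\|.$$

By A3 this exceeds the right side of (16), a contradiction. □

## 6. The algorithm

We now recall the method of [9, Sec. 6], which extends that of [20].

**Algorithm 1.** *The data are $(z^0,\mu_0)\in\mathcal N_\beta$, numbers $\psi\in(0,1)$ and $\sigma\in(0,\beta/(\beta+\sqrt n\varrho))$, and a function $\pi$ with $0<\pi(\mu)\le(1-\sigma)\mu$ for $\mu>0$. For $t=0,1,\dots$:*

1. *Compute $w^t:=-\nabla H_{\mu_t}(z^t)^{-1}H_{\mu_t}(z^t)$.*
2. *Let $\theta_t$ be the first $\theta$ in the list $1,\psi,\psi^2,\dots$ for which $(z^t+\theta w^t,(1-\sigma\theta)\mu_t)\in\mathcal N_\beta$.*
3. *Pick a trial point $\hat z^t\in\mathcal S\times\mathcal S$ and an integer $\nu^t\ge0$. Let $(z^{t+1},\mu_{t+1})$ be the first point of $\mathcal N_\beta$ among*
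$$(1-\alpha)\big(z^t+\theta_tw^t,(1-\sigma\theta_t)\mu_t\big)+\alpha\big(\hat z^t,\pi(\mu_t)\big),\qquad\alpha=1,\psi,\dots,\psi^{\nu^t},0.$$

The trial points are arbitrary until Sec. 8.

## 7. Global convergence

We first analyze the line search for a general smoothing function. This step is already elementary in [9, 20], and we follow the argument given there.

**Proposition 1.** *Let $\phi_\mu$ be any family satisfying (6), (11), and (9) for some $\varrho>0$, with $\phi_1$ continuously differentiable. Suppose $\nabla H_\mu(z)$ is invertible whenever $(z,\mu)\in\mathcal N_\beta$ and $\mu\le\mu_0$. Then Algorithm 1 is well defined, with $(z^t,\mu_t)\in\mathcal N_\beta$ and $\mu_{t+1}\le(1-\sigma\theta_t)\mu_t$ for all $t$. Moreover:*

(a) *If $\{z^t\}$ has a cluster point, then $\mu_t\downarrow0$ and every cluster point lies in $\mathcal Z$.*

(b) *Suppose $|||\nabla H_{\mu_t}(z^t)^{-1}|||\le\kappa$ for all $t$. Suppose also that, for some $\lambda_1,\lambda_2\ge0$ and $\gamma_1,\gamma_2>1$ and all $z,w$,*
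$$\begin{aligned}\|\phi_1(z+w)-\phi_1(z)-\nabla\phi_1(z)w\|&\le\lambda_1\|w\|^{\gamma_1},\\ \|F(x+u)-F(x)-\nabla F(x)u\|&\le\lambda_2\|u\|^{\gamma_2}.\end{aligned}$$
*Then $\mu_{t+1}\le\omega\mu_t$ for all $t$, where $\omega\in(0,1)$ depends only on $\beta,\psi,\sigma,\gamma_1,\gamma_2,\sqrt n\varrho$ and the numbers $K_1:=\lambda_1(\kappa\beta)^{\gamma_1}$ and $K_2:=\lambda_2(\kappa\beta)^{\gamma_2}\mu_0^{\gamma_2-1}$.*

*Proof.* Suppose inductively that $(z^t,\mu_t)\in\mathcal N_\beta$ and $\mu_t\le\mu_0$, so that $w^t$ exists. For $\theta\in(0,1]$, put

$$R_t(\theta):=\|H_{\mu_t}(z^t+\theta w^t)-H_{\mu_t}(z^t)-\theta\nabla H_{\mu_t}(z^t)w^t\|.$$

The definition of $w^t$ and (9) give

$$\|H_{(1-\sigma\theta)\mu_t}(z^t+\theta w^t)\|\le(1-\theta)\beta\mu_t+R_t(\theta)+\sqrt n\varrho\sigma\theta\mu_t.$$

Hence $\theta$ passes the test in Step 2 whenever

$$R_t(\theta)/(\theta\mu_t)\le\beta-\sigma(\beta+\sqrt n\varrho).\tag{17}$$

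The right side is positive and $R_t(\theta)=o(\theta)$, so $\theta_t$ exists. Furthermore, if (17) holds for all $\theta\in(0,\bar\theta]$, where $\bar\theta\le1$, then $\theta_t\ge\psi\bar\theta$. Step 3 ends at the latest with $\alpha=0$, and the bounds on $\pi$ give $0<\mu_{t+1}\le(1-\sigma\theta_t)\mu_t$. This completes the induction.

(a) Let $z^t\to z^\infty$ along a subsequence, and suppose $\mu_t\downarrow\mu_\infty>0$. By (6), $H_\mu(z)$ and $\nabla H_\mu(z)$ are jointly continuous in $(z,\mu)$ for $\mu>0$. So $(z^\infty,\mu_\infty)\in\mathcal N_\beta$, the Jacobian there is invertible, and $w^t$ converges along the subsequence.

By uniform continuity of the Jacobian on compact sets, $R_t(\theta)/\theta\to0$ as $\theta\downarrow0$, uniformly along the subsequence. By (17), $\theta_t$ is then bounded away from $0$ along it. This forces $\mu_t\to0$, a contradiction. Therefore $\mu_t\downarrow0$ and $H_{\mu_t}(z^t)\to0$, and (11) gives $z^\infty\in\mathcal Z$.

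(b) We have $\|w^t\|\le\kappa\beta\mu_t$. By (6) and the hypotheses,

$$R_t(\theta)\le\mu_t\lambda_1(\theta\kappa\beta)^{\gamma_1}+\lambda_2(\theta\kappa\beta\mu_t)^{\gamma_2}.$$

The left side of (17) is thus at most $K_1\theta^{\gamma_1-1}+K_2\theta^{\gamma_2-1}$. So (17) holds on an interval $(0,\bar\theta]$ determined by the listed quantities, and we can take $\omega:=1-\sigma\psi\bar\theta$. □

**Corollary 1.** *Let $\phi_\mu$ be a CM or FB function. Suppose $F$ is monotone and one of A1–A3 holds. Then Algorithm 1 is well defined, its iterates lie in $\mathcal N_\beta$, and:*

(a) *The sequence $\{z^t\}$ is bounded, $\mu_t\downarrow0$, and all cluster points of $\{z^t\}$ lie in $\mathcal Z$.*

(b) *Suppose also that $F$ is strongly monotone, $\nabla F$ is Lipschitz continuous, and $\phi_\mu$ is the CHKS or FB function. Then $\mu_{t+1}\le\omega\mu_t$ for all $t$, for some $\omega\in(0,1)$. When $F$ is affine, $\omega$ does not depend on $(z^0,\mu_0)$.*

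*Proof.* Prop. 1 applies by Lemmas 1, 2 and 4. Together with Lemma 5, it gives (a).

For (b), Lemma 4 supplies $\kappa$ because $\{z^t\}$ is bounded. By Lemma 3, Prop. 1(b) applies with $\gamma_1=\gamma_2=2$, $\lambda_1=1$, and $\lambda_2$ the Lipschitz constant of $\nabla F$. When $F$ is affine, $\lambda_2=0$ and $\kappa$ depends only on $F$. □

Cor. 1 includes the FB function under A1, a case left open in [9]. That case can also be deduced from [9] by using [4].

## 8. Local superlinear convergence

As in [9], we now take $\hat z^t:=\hat z(z^t,\mu_t)$, where $H_0$ is given by (2) with $\phi_0$, and

$$\hat z(z,\mu):=z-\nabla H_\mu(z)^{-1}H_0(z).\tag{18}$$

We consider a solution $\bar z=(\bar x,\bar y)\in\mathcal Z$ that is strictly complementary and nondegenerate:

**C1.** $\bar x+\bar y\succ0$.

**C2.** If $u,v\in\mathcal S$, $\bar xv+u\bar y=0$ and $\nabla F(\bar x)u=v$, then $u=v=0$.

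Under C1 the CHKS and FB functions are smooth *jointly* in $(z,\mu)$ near $(\bar z,0)$, a viewpoint also taken in [14]. The usual estimate for Newton's method therefore applies. For nonsingularity at $\bar z$, [9] invokes [15, Lemma 6.2]; we use a trace computation instead.

**Lemma 6.** *Let $\phi_\mu$ be the CHKS or FB function, and let $\beta>\sqrt n\varrho$. Let $\bar z\in\mathcal Z$ satisfy C1 and C2, with $\nabla F$ Lipschitz continuous near $\bar x$. Then there are $K,\kappa_2>0$ such that, for all $(z,\mu)\in\mathcal N_\beta$ close enough to $(\bar z,0)$, the point $\hat z=\hat z(z,\mu)$ is defined, $\|\hat z-\bar z\|\le K\mu^2$, and*
$$(\hat z,\nu)\in\mathcal N_\beta\qquad\forall\nu\ge\kappa_2\mu^2.\tag{19}$$

*Proof.* Since $\|\bar x^{1/2}\bar y^{1/2}\|^2=\langle\bar x,\bar y\rangle=0$, we have $\bar x\bar y=\bar y\bar x=0$. So at $(\bar z,0)$ the matrix under the square root in both (4) and (5) is $c^2$, where $c:=\bar x+\bar y\succ0$. Hence $H_0(\bar z)=0$, and both formulas are infinitely differentiable in $(z,\mu)$ near $(\bar z,0)$. In particular, $\nabla H_\mu(z)$ is Lipschitz continuous in $(z,\mu)$ there.

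Differentiating (4) or (5) at $(\bar z,0)$ gives, in both cases,

$$L_c[\nabla\phi_0(\bar z)w]=L_{\bar y}[u]+L_{\bar x}[v]=e+e^T,\qquad e:=\bar xv+u\bar y .$$

If $\nabla H_0(\bar z)w=0$, then $\nabla F(\bar x)u=v$ and $e^T=-e$. Using $\bar y\bar x=0$, we obtain

$$-\|e\|^2=\mathrm{tr}[e^2]=\|\bar x^{1/2}v\bar x^{1/2}\|^2+\|\bar y^{1/2}u\bar y^{1/2}\|^2\ge0.$$

So $e=0$, and C2 gives $w=0$. Thus $\nabla H_0(\bar z)$ is invertible.

It follows that, near $(\bar z,0)$, the inverse $\nabla H_\mu(z)^{-1}$ exists and is bounded, and $\|z-\bar z\|=O(\|H_0(z)\|)$. On $\mathcal N_\beta$, (9) gives $\|H_0(z)\|\le(\beta+\sqrt n\varrho)\mu$, so $\|z-\bar z\|=O(\mu)$. Therefore

$$\hat z-\bar z=\nabla H_\mu(z)^{-1}\int_0^1\big(\nabla H_\mu(z)-\nabla H_0(\bar z+\tau(z-\bar z))\big)(z-\bar z)\,d\tau=O(\mu^2).$$

As $H_0$ is Lipschitz continuous near $\bar z$, there is a $K$ with both $\|\hat z-\bar z\|\le K\mu^2$ and $\|H_0(\hat z)\|\le K\mu^2$. By (9), $\|H_\nu(\hat z)\|\le K\mu^2+\sqrt n\varrho\nu$. Hence (19) holds with $\kappa_2:=K/(\beta-\sqrt n\varrho)$. □

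**Proposition 2.** *Under the hypotheses of Lemma 6, let $K$ be as there, and let $\kappa_2>0$ be any constant for which (19) holds for all $(z,\mu)\in\mathcal N_\beta$ near $(\bar z,0)$. Suppose $\nabla H_\mu(z)$ is invertible whenever $(z,\mu)\in\mathcal N_\beta$ and $\mu\le\mu_0$. Run Algorithm 1 with the trial points (18), and with $\pi(\mu)\ge\kappa_2\mu^2$ for all small $\mu$. Then there is a $\delta>0$ such that, once $\|z^{\bar t}-\bar z\|+\mu_{\bar t}\le\delta$ for some $\bar t$, all $t\ge\bar t$ satisfy*
$$\|z^t-\bar z\|+\mu_t\le\delta,\qquad\mu_{t+1}=\pi(\mu_t)\le(1-\sigma)\mu_t,\qquad\|z^{t+1}-\bar z\|\le K\mu_t^2.$$

*Proof.* By Prop. 1, the iterates exist and lie in $\mathcal N_\beta$. Choose $\delta\le\sigma/K$ so small that (19), $\|\hat z-\bar z\|\le K\mu^2$ and $\pi(\mu)\ge\kappa_2\mu^2$ hold for all $(z,\mu)\in\mathcal N_\beta$ with $\|z-\bar z\|+\mu\le\delta$.

If $\|z^t-\bar z\|+\mu_t\le\delta$, then (19) shows that Step 3 accepts $\alpha=1$. Thus $(z^{t+1},\mu_{t+1})=(\hat z^t,\pi(\mu_t))$, and

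$$\|z^{t+1}-\bar z\|+\mu_{t+1}\le K\mu_t^2+(1-\sigma)\mu_t\le\mu_t\le\delta.$$

The result follows by induction. □

Prop. 2 contains [9, Prop. 2], which assumes $\beta>\sqrt{2n}\varrho$ and uses one particular constant $\kappa_2$ with property (19). For $1<p<2$, the choice $\pi(\mu)=\min\{(1-\sigma)\mu,\mu^p\}$ is admissible whatever the value of $\kappa_2$, and gives local convergence of $\{\mu_t\}$ with order $p$.

## 9. An extension

Chen and Tseng [9, Sec. 11] ask about CM functions for which $g'$ is Lipschitz continuous, say with constant $\ell$. The linear rate in Cor. 1(b) holds for these too. We make no claim of priority for the matrix estimate below.

Let $a,h\in\mathcal S$, and take an orthonormal eigenbasis with $ap_i=\lambda_ip_i$. The function $g_i(\tau):=\int_0^1g'(\lambda_i+\xi(\tau-\lambda_i))\,d\xi$ is $(\ell/2)$-Lipschitz and satisfies $g(\tau)-g(\lambda_i)=(\tau-\lambda_i)g_i(\tau)$. Substituting $a+h$ for $\tau$ and multiplying on the left by $p_i^T$ gives

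$$p_i^T(g(a+h)-g(a))=p_i^Th\,g_i(a+h).$$

By (14), $\|g_i(a+h)-g_i(a)\|\le\frac\ell2\|h\|$. Hence $p_i^T(\nabla g(a)h)=p_i^Th\,g_i(a)$, and

$$\|g(a+h)-g(a)-\nabla g(a)h\|^2\le\sum_i\|hp_i\|^2\,\frac{\ell^2}4\|h\|^2=\frac{\ell^2}4\|h\|^4.$$

Taking $a=x-y$ and $h=u-v$ gives Lemma 3 with right side $\ell\|w\|^2$. The proof of Cor. 1(b) then applies with $\lambda_1=\ell$. This covers, for example, $g(\tau)=\ln(1+e^\tau)$.
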